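\documentclass[12pt,leqno]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\bibpunct[:]{(}{)}{,}{a}{}{,}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
{\Large\bf The Fundamental Theorem of Grammar Emergence\\[2pt]
through One Convergent Series}\\
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section{Convergence through summation}

A speech community can come to agree on what a phrase means although nobody
ever lays down a rule. How much mathematics does it take to explain that?
\citet{wse}, henceforth WSE, study a model in which each use of a phrase for
a message makes the same use more likely in the future. Their main result is
the \textsc{Fundamental Theorem}. It assumes finitely many messages, one of
them strictly more probable than each of the others, with positive starting
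counts and no forgetting. It concludes that the phrase almost surely comes
to express the most probable message and no other.

This paper gives a short proof of that theorem in full, for speakers and for
hearers (Section~\ref{fund-sec}). We write down one series of non-negative
terms and check two things. The series has finite expectation, so it
converges. And at each moment, the probability that a speaker with the
favored message fails to use the phrase is at most the tail of the series.
Since the tails of a convergent series tend to zero, the theorem follows.
The proof uses no martingale convergence theorem, no continuous time process
and no stochastic approximation. It does not even need to know in advance
that the counts grow without bound. It is complete in
Appendix~\ref{fund-app}.

The same method handles two further models of WSE. One is a diverse speech
community, where we assume independent draws of speaker and scene, bounded
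payoffs and a unique highest expected payoff (Section~\ref{gen-sec}). The
other is their model of competition between two forms
(Section~\ref{comp-sec}). The proof of the Fundamental Theorem depends on
neither.

\section{Components of the proof}

\subsection{Series with finite expectation}

Apart from the rule $\E[\E[X\mid\F]]=\E[X]$, we need one fact of probability
theory. If $T_0,T_1,\ldots$ are non-negative random variables, then
\begin{equation}\label{mct}
\sum_{k\ge0}\E[T_k]<\infty
\quad\text{implies}\quad
\sum_{k\ge0}T_k<\infty\ \text{ almost surely.}
\end{equation}
Indeed, sum and expectation can be exchanged for non-negative terms, and a
variable with finite mean is almost surely finite.

\subsection{Relation to other proofs}\label{other-sec}

The learning rule in WSE descends from \citet{harley} and \citet{roth}.
Mathematically their model is an urn scheme. When its parameter $\alpha$ is
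zero it is the randomized P\'olya urn of \citet{durham}, and results saying
that the best color takes over such an urn are well known
\citep{beggs,hopkins,aletti}. Three lines of argument bear on ours.

\bigskip\noindent
\textbf{Ratio supermartingales.} WSE follow \citet{beggs} and \citet{pv}.
They first prove that the counts tend to infinity. They then restrict to an
event on which the favored count is already large, since only then is a
ratio of counts a supermartingale. Each stage uses an infinite product
estimate and Doob's convergence theorem. Our inequality holds at every state
from the first utterance on, so both the first stage and the restriction
disappear.

\bigskip\noindent
\textbf{Continuous time embedding.} The shortest earlier argument we know is
the embedding of \citet{ak}; see \citet{janson} for a compact account. Here
one would show that infinitely many phrases are uttered, discard the other
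utterances, and identify what remains with the jumps of independent birth
processes. One then quotes the theorem that each process, divided by its
mean, converges almost surely to a \emph{strictly positive} limit. That
theorem carries the difficulty, since positivity is what keeps the favored
message from losing through early bad luck. The embedding also yields growth
rates, which the Fundamental Theorem does not assert and we do not derive.

\bigskip\noindent
\textbf{Logarithms and harmonic sums.} \citet{volkov} uses an adjusted
logarithm of a color's share as a supermartingale for the classical P\'olya
urn, and sums of reciprocal weights are a standard tool for reinforced
processes \citep[e.g.][]{launay}. The closest precedent for our method is
\citet{laslier}, who treat a different urn, driven by comparisons between
alternatives. They use harmonic sums as discrete logarithms of the shares,
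obtain a convergent series of conditional drifts, and finish with an
argument by contradiction about accumulation points. Parts (i) and (ii) of
our Lemma~\ref{main-lem}, and the weighted sum in Appendix~\ref{comp-app},
are instances of their idea.

What we add is the observation that here the series finishes the proof by
itself. Once all the rival counts and $\alpha$ are collected into one
non-decreasing quantity, the tail of the series bounds the very probability
that must tend to zero. This last estimate is akin to Kronecker's lemma, a
variant of which \citet{pages} used to shorten a proof about bandit
problems.

\section{The Fundamental Model}\label{fund-sec}

\subsection{The production algorithm}\label{prod-sec}

There are messages $m_1,\ldots,m_I$ with fixed probabilities
$p_1,\ldots,p_I$, a phrase $u^\star$, and a parameter $\alpha\ge0$. After
$k$ utterances the \textsc{state of learning} is a vector of counts
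$(c_1^k,\ldots,c_I^k)$. The starting values $c_i^0$ are any positive real
numbers. Put
\[
S_k=c_1^k+\ldots+c_I^k+\alpha .
\]
The next utterance is made as follows (WSE, Sections 3.3 and 3.4).

\medskip
\textbf{Step 1.} Message $m_i$ is drawn with probability $p_i$,
independently of the past.

\textbf{Step 2.} The speaker uses $u^\star$ for it with probability
$c_i^k/S_k$.

\textbf{Step 3.} If she does, the $i$th count goes up by 1. No other change
is made.

\medskip\noindent
Writing $\F_k$ for the history of the first $k$ utterances, we therefore
have
\begin{equation}\label{step}
P\bigl(c_i^{k+1}=c_i^k+1\mid\F_k\bigr)=\frac{p_i\,c_i^k}{S_k}.
\end{equation}

\subsection{The result for speakers}

Suppose that $m_1$ is the most probable message. We split the total $S_k$
into the \textsc{favored count} $A_k$ and the \textsc{remainder} $B_k$:
\begin{equation}\label{AB}
A_k=c_1^k,\qquad B_k=S_k-A_k=c_2^k+\ldots+c_I^k+\alpha .
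\end{equation}
Then $B_k/S_k$ is the probability that a speaker who intends $m_1$ fails to
use the phrase.

What forces this probability to zero? Compare the relative growth of $A_k$
with that of $S_k$. On average the favored count gains at every utterance,
by at least a fixed multiple of $B_k/S_k^2$. But a part cannot outgrow the
whole, so the accumulated gain has a fixed ceiling. Hence
$\sum_k B_k/S_k^2$ converges. On the other hand, the remainder never shrinks
and the total rises by at most 1 per utterance, so
\[
\frac{B_n}{S_n}\ \le\ \sum_{k\ge n}\frac{B_k}{S_k^2}\ \longrightarrow\ 0 .
\]

\begin{thrm}\label{speak-th}
{\bf (WSE's Fundamental Theorem for Speakers)}

Let $p_1>p_i$ for all $i\ne1$, let $\alpha\ge0$, and let
$c_1^0,\ldots,c_I^0>0$. Almost surely, as $k\to\infty$,

a) $c_i^k/c_1^k\to0$ for each $i\ne1$,

b) the probability $c_1^k/S_k$ of using the phrase for $m_1$ tends to 1,

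c) the probability $c_i^k/S_k$ of using it for $m_i$ tends to 0 for each
$i\ne1$.
\end{thrm}
This covers WSE's Theorem 1 and the version with $I$ messages in their
Appendix A.1. Our proof is in Appendix~\ref{speak-app}.

\subsection{The result for hearers}

A hearer has prior probabilities $h_1,\ldots,h_I$ for the messages. By
Bayes's Rule, he takes $u^\star$ to mean $m_i$ with probability
\begin{equation}\label{bayes}
\frac{h_i\,c_i^k}{h_1c_1^k+\ldots+h_Ic_I^k}.
\end{equation}
WSE's Theorem 2 and Appendix A.2 take $h_i=p_i$. They remark that $h_1>0$
suffices, and we state the result in that form.

\begin{thrm}\label{hear-th}
{\bf (WSE's Fundamental Theorem for Hearers)}

Assume the hypotheses of Theorem~\ref{speak-th}, and let $h_1>0$. Almost
surely, as $k\to\infty$,

a) the probability of understanding the phrase as $m_1$ tends to 1,

b) the probability of understanding it as $m_i$ tends to 0 for each $i\ne1$.
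\end{thrm}
The deduction from Theorem~\ref{speak-th} is in Appendix~\ref{hear-app}.

\section{An extension to diverse speakers}\label{gen-sec}

In the \textsc{General Model} (WSE, Section 3.8) each utterance begins with
the draw of a scene $s$ and a speaker $r$. Step 1 uses message probabilities
$p(m_i\mid s,r)$, and Step 3 adds a payoff $\pi_i(s,r)$ in place of 1. WSE
announce that the message with the highest expected payoff prevails, and
leave the statement and proof to later work. We assume that $(s,r)$ is drawn
from a fixed distribution, independently of the past, and define the
\textsc{expected payoff} of $m_i$ as
\[
\mu_i=\E\bigl[\,p(m_i\mid s,r)\,\pi_i(s,r)\,\bigr].
\]

\begin{thrm}\label{gen-th}
{\bf (General Model with bounded payoffs)}

With draws as just described, suppose all payoffs lie in $[0,L]$ for a
constant $L$. Let $\alpha\ge0$ and $c_1^0,\ldots,c_I^0>0$. If $\mu_1>0$ and
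$\mu_1>\mu_i$ for all $i\ne1$, then the conclusions of
Theorem~\ref{speak-th} hold, and so do those of Theorem~\ref{hear-th} for a
hearer who uses (\ref{bayes}) with $h_1>0$.
\end{thrm}
Results of this kind are known for randomly reinforced urns
\citep{beggs,aletti}. We include it because only one estimate in our proof
has to change (Appendix~\ref{gen-app}).

\section{The Form Competition Model}\label{comp-sec}

In WSE's Section 5 an unmarked form $f^u$ competes with an accusative form
$f^a$. Independently of the past, a speaker intends the subject message with
probability $p$ and the object message with probability $q=1-p$. For this
model let $A_k$ and $B_k$ count the uses of $f^u$ for subjects and for
objects respectively, starting values included. Put $S_k=A_k+B_k$ and
$x_k=A_k/S_k$. A subject is always expressed by $f^u$. An object is
expressed by $f^u$ with probability $1-x_k$, and otherwise by $f^a$. By
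Bayes's Rule a hearer takes $f^u$ for a subject with probability
\begin{equation}\label{bayes2}
\frac{p}{p+q(1-x_k)} .
\end{equation}

\begin{thrm}\label{comp-th}
{\bf (Form Competition Model, all $p$)}

Let $A_0,B_0>0$. Set $a=p/(1-p)$ if $p<1/2$, and $a=1$ if $p\ge1/2$. Almost
surely, as $k\to\infty$,

a) the probability of using $f^u$ for an object tends to $1-a$,

b) the probability of understanding $f^u$ as a subject tends to $a$,

c) the probability of understanding $f^u$ as an object tends to $1-a$.
\end{thrm}
The cases $p>1/2$ and $p<1/2$ are WSE's Theorems 4 and 5. For the second
they draw on stochastic approximation, including a theorem on
non-convergence to unstable points \citep{pemantle}.
Appendix~\ref{comp-app} treats both cases with one series, together with the
boundary case $p=1/2$, which their theorems leave out.

\section{Conclusion}

In the Fundamental Model a strictly most probable message takes over the
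phrase for two elementary reasons. Its count can gain only a bounded amount
on the total, in relative terms, and any share held by the remainder lasts
long enough to use up part of that allowance. The second reason depends on
counts that never decrease. Our argument therefore makes no claim about
WSE's Model with Forgetting.

\appendix
\section*{Appendices}

\section{The Fundamental Model: proofs}\label{fund-app}

\subsection{Speakers}\label{speak-app}

\textbf{Proof of Theorem~\ref{speak-th}:} Lemma~\ref{main-lem} below shows
that $B_k/S_k\to0$ almost surely, with $B_k$ as in (\ref{AB}). Since
$c_1^k/S_k=1-B_k/S_k$, and $c_i^k/S_k\le B_k/S_k$ for $i\ne1$, we get b) and
c). Their quotient gives a). $\blacksquare$

\begin{lem}\label{main-lem}
Under the hypotheses of Theorem~\ref{speak-th}, $B_n/S_n\to0$ almost surely.
\end{lem}
\textbf{Proof:} Consider the bounded random variables
\begin{equation}\label{X}
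X_k=\frac{A_{k+1}-A_k}{A_k}-\frac{S_{k+1}-S_k}{S_k}.
\end{equation}

(i) Both $A$ and $S$ rise in steps of 1. If $A$ has risen $N$ times by time
$n$, then $S$ has risen at least $N$ times. So in every history, and for
every $n$,
\[
\sum_{k<n}X_k
\ \le\ \sum_{j=0}^{N-1}\Bigl(\frac1{A_0+j}-\frac1{S_0+j}\Bigr)
\ \le\ \sum_{j\ge0}\frac{B_0}{(A_0+j)^2}\ =:\ K\ <\ \infty .
\]

(ii) Let $\delta>0$ be the least of $p_1$ and the differences $p_1-p_i$,
$i\ne1$. By (\ref{step}),
\[
\E[X_k\mid\F_k]
=\frac{p_1}{S_k}-\frac{\sum_i p_ic_i^k}{S_k^2}
=\frac{p_1\alpha+\sum_{i\ne1}(p_1-p_i)\,c_i^k}{S_k^2}
\ \ge\ \delta\,\frac{B_k}{S_k^2}.
\]
Taking expectations in (i) gives $\sum_{k<n}\E[B_k/S_k^2]\le K/\delta$ for
every $n$. By (\ref{mct}), the series $\sum_kB_k/S_k^2$ converges almost
surely.

(iii) In every history $B_{n+j}\ge B_n$ and $S_{n+j}\le S_n+j$. Therefore
\[
\sum_{k\ge n}\frac{B_k}{S_k^2}
\ \ge\ B_n\sum_{j\ge0}\frac1{(S_n+j)^2}
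\ \ge\ B_n\int_{S_n}^\infty\frac{dt}{t^2}
\ =\ \frac{B_n}{S_n}.
\]
The left side is almost surely the tail of a convergent series, so it tends
to 0. $\blacksquare$

\subsection{Hearers}\label{hear-app}

\textbf{Proof of Theorem~\ref{hear-th}:} As in WSE, divide the numerator and
denominator of (\ref{bayes}) by $c_1^k$. By Theorem~\ref{speak-th}a the
denominator tends to $h_1>0$. The numerator tends to $h_1$ if $i=1$ and to 0
otherwise. $\blacksquare$

\section{The General Model: proof}\label{gen-app}

\textbf{Proof of Theorem~\ref{gen-th}:} Dividing the counts, the payoffs and
$\alpha$ by $L$ changes no probability, so we may take $L=1$. We follow the
proof of Lemma~\ref{main-lem}. Now
$\E[c_i^{k+1}-c_i^k\mid\F_k]=\mu_ic_i^k/S_k$, so the calculation in (ii)
holds with $\mu_i$ for $p_i$. Part (iii) is unchanged. It remains to replace
the bound in (i).

For $0<u\le v$ we have $(v-u)/v\le\log(v/u)\le(v-u)/u$. If also $v-u\le1$,
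then $(v-u)/u\le(v-u)/v+1/u-1/v$. Hence
\[
X_k\ \le\ \log\frac{A_{k+1}}{A_k}+\frac1{A_k}-\frac1{A_{k+1}}
-\log\frac{S_{k+1}}{S_k}.
\]
The right side telescopes, and $A_n\le S_n$, so
$\sum_{k<n}X_k\le\log(S_0/A_0)+1/A_0$. Thus $B_n/S_n\to0$ almost surely, and
the conclusions follow as in Appendix~\ref{fund-app}. $\blacksquare$

\section{The Form Competition Model: proof}\label{comp-app}

We use the notation of Section~\ref{comp-sec}.

\medskip\noindent
\textbf{Proof of Theorem~\ref{comp-th}:} Lemma~\ref{comp-lem} below gives
$x_k\to a$, which is a). The denominator of (\ref{bayes2}) then tends to $q$
if $p<1/2$ and to $p$ if $p\ge1/2$. This gives b), and c) is its complement.
$\blacksquare$

\begin{lem}\label{comp-lem}
Under the hypotheses of Theorem~\ref{comp-th}, $x_n\to a$ almost surely.
\end{lem}
\textbf{Proof:} Define $X_k$ by (\ref{X}), and define $Y_k$ by the same
formula with $B$ in place of $A$. Put $Z_k=aX_k+(1-a)Y_k$.

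(i) The counting argument in part (i) of Lemma~\ref{main-lem} applies to
$X_k$, and to $Y_k$ with the roles of $A$ and $B$ exchanged. As $0\le a\le1$,
the sums $\sum_{k<n}Z_k$ are bounded above by a constant.

(ii) Write $x=x_k$, so that $0<x<1$. Given $\F_k$, the count $A$ rises with
probability $p$ and the count $B$ with probability $q(1-x)$. Therefore
\begin{align*}
S_k\,\E[X_k\mid\F_k]&=\frac px-p-q(1-x)=\frac{(1-x)(p-qx)}{x},\\
S_k\,\E[Y_k\mid\F_k]&=q-p-q(1-x)=-(p-qx),
\end{align*}
and so
\[
S_k\,\E[Z_k\mid\F_k]=\frac{(a-x)(p-qx)}{x}\ \ge\ \frac{(a-x)^2}{2}.
\]
To check the inequality, note that if $p<1/2$ then $p-qx=q(a-x)$ with
$q>1/2$. If $p\ge1/2$ then $a=1$ and $p-qx\ge p(1-x)\ge(1-x)/2$. Taking
expectations in (i) and using (\ref{mct}), we find that
$\sum_k(x_k-a)^2/S_k$ converges almost surely.

(iii) Let $D_k=|A_k-aS_k|=S_k|x_k-a|$. Then $D_k\le S_k$, and $D_k$ changes
by at most 1 per utterance. So for integers $0\le j\le D_n$ we have
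$D_{n+j}\ge D_n-j$ and $S_{n+j}\le2S_n$. It follows that
\begin{align*}
\sum_{k\ge n}\frac{(x_k-a)^2}{S_k}=\sum_{k\ge n}\frac{D_k^2}{S_k^3}
&\ \ge\ \frac1{8S_n^3}\sum_{0\le j\le D_n}(D_n-j)^2\\
&\ \ge\ \frac1{8S_n^3}\int_0^{D_n}(D_n-t)^2\,dt
\ =\ \frac{|x_n-a|^3}{24}.
\end{align*}
The left side tends to 0 almost surely, and hence $x_n\to a$.
$\blacksquare$

\end{document}
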